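# Linearity Identification without Sparsity: The Minimax Rate under an Unknown Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a response depends on $p$ covariates through an unknown link applied to an additive index, and that all $p$ components may be nonzero and nonlinear. We determine how far from linear a component must be for this to be detectable from $n$ observations. We assume a smooth monotone mean link, a known design with local dependence, and that the other components have total size of order $\delta$ in both $L^2$ and $C^2$. For a component of smoothness $\alpha\ge1$ and size at most $\theta\in[n^{-2\alpha/(4\alpha+1)},1]$, the minimax separation has order

$$n^{-\frac{2\alpha}{4\alpha+1}}+\theta\,\min\Big\{\theta,\ \frac1{\delta\sqrt n}+\frac{\sqrt p}{n\delta^2}\Big\}.$$

The lower bound is proved for the uniform design. For that design, when no covariate dominates, the nonlinear covariates can be identified consistently at every fixed separation if and only if $n/\sqrt p\to\infty$. This condition is necessary even if the link is known to be logistic. The optimal test is in closed form and estimates neither the link nor the index. For bounded responses it extends to independent covariates with unknown marginal distributions.

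**Key Words and Phrases:** structure identification, unknown link, dense additive index, minimax testing, weak identification.

## 1 Introduction

A partially linear model lets some covariates act linearly and leaves the effects of the others unspecified. The division is seldom known beforehand. One therefore starts from the additive model

$$y_i=b+\sum_{j=1}^p f_j(x_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

and asks the data which of the $f_j$ are linear.

Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) answered this question by penalization. Lian et al. (2014) allowed a known link and very many covariates, provided that few are active. Lv (manuscript) posed the question for the general model

$$y_i=G\Big(\sum_{j=1}^p f_j(x_{ij}),\ \varepsilon_i\Big), \tag{1.2}$$

where $G$ is unknown and $\varepsilon_i$ is independent of the covariates. He proposed a penalized eigenvalue method, whose error bound grows with both the sparsity and the number of spline coefficients. In fixed dimension, estimation under an unknown link was studied by Horowitz (2001) and by Horowitz and Mammen (2007), who obtained optimal rates. Kotekal and Gao (2023) found minimax detection rates in sparse additive models. None of these results says how many observations linearity identification in (1.2) requires when the active covariates are numerous.

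The link changes the nature of the problem. In (1.1) with independent covariates, the regression of $y$ on $x_1$ is $f_1$ plus a constant, whatever $p$ is. In (1.2) it is $U(f_1(x_1))$ for an unknown function $U$, so curvature may come from either $U$ or $f_1$. Only the interaction of $x_1$ with other covariates separates the two explanations. In a dense model, each of these interactions may be far too weak to detect.

This article finds the minimax rate for the problem, up to constant factors. We assume a smooth monotone mean link and a known, locally dependent design. The other components must have comparable total size in $L^2$ and $C^2$. The rate is the univariate testing rate plus a second term, which has order $\sqrt p/n$ when the covariate and the rest of the index both have constant size and $n\le p\le n^2$. Thus linearity can be decided with far fewer observations than active covariates. To our knowledge, the rate is new for every growth of $p$, as is its dependence on the strength of the other covariates when $p$ is fixed.

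The upper bound rests on a quadratic identity between bivariate regression functions. It holds exactly when $f_1$ is linear, whatever the link and the other components are. It is a version without denominators of the derivative ratio used by Leontief (1947) and Horowitz (2001), and in this form it can be summed over many weak covariates. We combine it with marginal integration (Linton and Nielsen, 1995; Kim, Linton and Hengartner, 1999) and with quadratic tests in the manner of Ingster (1993).

The scale $\sqrt p/n$ is familiar from detecting a dense linear signal and estimating its strength (Ingster, Tsybakov and Verzelen, 2010; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). It also appears with many weak instruments (Chao and Swanson, 2005). In a detection problem the null hypothesis carries no signal. Here both hypotheses contain a dense signal, which may itself be easy to detect, so the lower bound must compare two high-dimensional mixtures. We join them by a path that leaves the regression on $x_1$ essentially unchanged. Gaussian interpolation (Price, 1958) then removes the leading terms of the score along the path. The construction for the logistic link uses the fact that averaging over omitted covariates distorts a nonlinear regression (Gail, Wieand and Piantadosi, 1984).

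Section 2 constructs the test. Section 3 gives the conditions and the theorems, and Section 4 works out some cases. The Appendix contains the proofs of the theorems.

## 2 Problem Formulation

**Notation:** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $\|g\|_{H^1}^2=\|g\|^2+\|g'\|^2$. For $\alpha\ge1$, let $k$ be the largest integer strictly below $\alpha$. Then $\|g\|_{C^\alpha}$ is the maximum of $\|g\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the $(\alpha-k)$-Hölder constant of $g^{(k)}$. The $L^2$ distance from $g$ to the affine functions is $\mathrm{nl}(g)$. Positive constants $c,C$ may change from line to line. They depend only on the quantities $\alpha,L,\gamma$ of Section 3.

We observe $n$ independent copies of $(y,\mathbf x)$ from (1.2), where $\mathbf x\in[0,1]^p$, $p\ge2$ and $\int_0^1f_j=0$. A zero component counts as linear. Put

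$$F(\mathbf x)=\sum_jf_j(x_j),\qquad u(t)=\mathbb E\,G(t,\varepsilon).$$

We describe the test for the first covariate, and write $f=f_1$ and $\theta=\|f\|$. In the construction and its analysis, sums over $j$ run from $2$ to $p$. The number $\delta\in(0,1]$ measures the total size of $f_2,\dots,f_p$, as in condition (iv) below. Define

$$r_n=n^{-\frac{2\alpha}{4\alpha+1}},\qquad \nu=\Big(\frac1{n\delta^2}+\frac p{n^2\delta^4}\Big)^{1/2},\qquad \rho_n(\theta)=r_n+\theta\min\{\theta,\nu\}. \tag{2.1}$$

### 2.1 Marginal Integration

Averaging over the remaining covariates gives the links

$$U(t)=\mathbb E\,u\big(t+F(\mathbf x)-f(x_1)\big),\qquad U_j(t)=\mathbb E\,u\big(t+F(\mathbf x)-f(x_1)-f_j(x_j)\big)$$

and the regression functions

$$m(x)=U(f(x)),\qquad m_j(x,z)=U_j\big(f(x)+f_j(z)\big).$$

Let $q_j$ be the conditional density of $x_j$ given all other covariates. For $j\ge2$, let $\bar q_j$ be its conditional density given all other covariates except $x_1$. Split the sample into six parts of size $\lfloor n/6\rfloor$, and let $\mathrm{ave}_b$ denote the average over part $b$. The statistics

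$$\hat m^{(b)}[\varphi]=\mathrm{ave}_b\,\frac{y\,\varphi(x_1)}{q_1},\qquad \hat m_j^{(b)}[\varphi,\psi]=\mathrm{ave}_b\,\frac{y\,\varphi(x_1)\psi(x_j)}{q_1\bar q_j}$$

are unbiased for $\langle m,\varphi\rangle$ and $\iint m_j(x,z)\varphi(x)\psi(z)\,dx\,dz$.

### 2.2 A Link-Free Identity

For $e\in L^2[0,1]$ with integral zero, let $Je(x)=\int_x^1e$. This function vanishes at both endpoints. Put $e_0(x)=12(x-1/2)$ and $\phi_0=Je_0=6x(1-x)$. Define functions of $z$ by

$$a_j(e)(z)=\int_0^1e(x)\,m_j(x,z)\,dx,\qquad v_j(e)(z)=\int_0^1Je(x)\,\partial_zm_j(x,z)\,dx .$$

Given weights $w_j\in L^2[0,1]$, let

$$T(e,\tilde e)=\delta^{-2}\sum_j\int_0^1w_j\,a_j(e)\,v_j(\tilde e)\,dz,\qquad D(e)=T(e,e_0)-T(e_0,e).$$

**Lemma 1.** *If $u$ has a bounded continuous derivative and the components are Lipschitz, then*

$$D(e)=\iint Je(x)\,\phi_0(t)\,\{f'(x)-f'(t)\}\,\Omega(x,t)\,dx\,dt,$$

*where*

$$\Omega(x,t)=\delta^{-2}\sum_j\int_0^1w_j(z)f_j'(z)\,U_j'\big(f(x)+f_j(z)\big)\,U_j'\big(f(t)+f_j(z)\big)\,dz .$$

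*In particular, $D=0$ whenever $f$ is linear.*

Indeed, integration by parts and the chain rule give

$$a_j(e)(z)=\int Je\,f'\,U_j'(f+f_j(z))\,dx,\qquad v_j(e)(z)=f_j'(z)\int Je\,U_j'(f+f_j(z))\,dx. \tag{2.2}$$

Hence $T(e,\tilde e)=\iint Je(x)f'(x)J\tilde e(t)\Omega(x,t)\,dx\,dt$, and the lemma follows from the symmetry of $\Omega$.

### 2.3 A Pooled Test

Power requires weights that are aligned with the unknown $f_j'$. Let $s_k(z)=\sqrt2\sin(\pi kz)$, and let $P_K$ be the projection onto the span of $s_1,\dots,s_K$. From now on,

$$w_j=P_{K_0}v_j(e_0)$$

for a large constant $K_0$. An unbiased estimator of $P_Kv_j(e)$ is

$$\hat v_j^{(b)}(e;K)=-\sum_{k\le K}\hat m_j^{(b)}[Je,s_k']\,s_k .$$

With $K=\lceil\nu^{-2/3}\rceil$, put

$$\hat w_j=\hat v_j^{(1)}(e_0;K_0),\qquad \hat T(e,\tilde e)=\delta^{-2}\sum_j\hat m_j^{(3)}\big[e,\ \hat w_j\,\hat v_j^{(2)}(\tilde e;K)\big],$$

and $\hat D(e)=\hat T(e,e_0)-\hat T(e_0,e)$. Let $\hat D^*$ be the same statistic computed from parts 4, 5 and 6. No single $\hat w_j$ needs to be consistent.

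Finally, let $M=\max\{M_0,\lceil n^{2/(4\alpha+1)}\rceil\}$ for a large constant $M_0$. Let $\mathcal S$ be the space of piecewise polynomials with integral zero and degree at most $\lceil\alpha\rceil$ on $M$ equal intervals. Choose an orthonormal basis $e_1,\dots,e_N$ of $\mathcal S$ with $e_1=e_0/\sqrt{12}$.

**Algorithm** (test of linearity, with threshold constant $A$)

1. Compute $\hat\theta=|\hat m^{(1)}[e_0]|$ and $Q_0=\sum_{l=2}^N\hat m^{(1)}[e_l]\,\hat m^{(4)}[e_l]$.
2. If $\nu\le1$, compute $Q_1=\sum_{l=1}^N\hat D(e_l)\hat D^*(e_l)$. Otherwise set $Q_1=0$.
3. Reject linearity if $Q_0>A(r_n+\hat\theta^2)^2$ or $Q_1>A(r_n+\hat\theta\nu)^2$.

For $n<6$ the test accepts. Given the conditional densities, its cost is polynomial in $n$ and linear in $p$.

## 3 Statistical Properties

Fix $\alpha\ge1$ and a constant $L\ge L_0(\alpha)$, where $L_0(\alpha)$ is sufficiently large. We use the following conditions.

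(i) The vector $\mathbf x$ has a known positive density on $[0,1]^p$. Every $q_j$ is at least $1/L$, and depends on $x_j$ and at most $L$ other coordinates.

(ii) $\mathbb E\,G(t,\varepsilon)^2\le L$ for all $t$. The function $u$ is twice continuously differentiable, with $0\le u'\le L$, $|u''|\le L$ and $\mathbb E\min_{|t|\le4}u'(F(\mathbf x)+t)\ge1/L$.

(iii) $\|f_1\|_{C^\alpha}\le1$.

(iv) $\sum_{j\ge2}\|f_j\|_{C^2}^2\le\delta^2$ and $\sum_{j\ge2}\|f_j\|^2\ge\delta^2/L$.

Condition (i) allows Markov random fields of bounded degree. A known design is the "model-X" assumption of Candès et al. (2018), and Theorem 4 relaxes it. The response may be replaced by any fixed real-valued score for which (ii) holds. Logistic and probit links satisfy (ii) when $\mathbb EF^2$ is bounded. The lower bound in (iv) quantifies the requirement of a second nonconstant component in Horowitz and Mammen (2007). No condition limits the number of nonzero or nonlinear components.

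**Theorem 1.** *Let $0<\gamma<1/2$. There are constants $K_0,M_0,A,C$, depending only on $\alpha,L,\gamma$, such that the following holds for all $n$, $p$, $\delta$ and every model satisfying (i)–(iv). If $f_1$ is linear, the test rejects with probability at most $\gamma$. If*

$$\mathrm{nl}(f_1)\ge C\rho_n(\|f_1\|),$$

*it rejects with probability at least $1-\gamma$.*

Since $\rho_n$ is increasing, the next result shows that $\rho_n(\theta)$ is the minimax separation for components of size at most $\theta$.

**Theorem 2.** *Let the design be uniform. There is $c>0$ such that the following holds for all $n$, $p$, $\delta$ and all $\theta\in[r_n,1]$.*

*(a) Among models satisfying (ii)–(iv) and $\|f_1\|\le\theta$, consider testing $\mathrm{nl}(f_1)=0$ against $\mathrm{nl}(f_1)\ge c\rho_n(\theta)$. For every test, the two maximal error probabilities sum to at least $1/2$. This is so even if $y$ is binary and $f_2,\dots,f_p$ are known to be linear.*

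*(b) If $\delta=\theta=1$ and, in addition, the link is known to be logistic, the same conclusion holds at separation $c\min\{1,\nu\}$.*

We next recover the whole set $\mathcal N=\{1\le j\le p:\mathrm{nl}(f_j)>0\}$. Call a model *balanced* if (i)–(iv) hold with $\delta=1$ when any one covariate is put in the role of the first.

**Theorem 3.** *Consider balanced models.*

*(a) Let $B=\lceil8\log(np)\rceil\le n$ and $n_*=\lfloor n/B\rfloor$. There is a selector $\hat{\mathcal N}$ such that, with probability at least $1-1/n$,*

$$\{j:\mathrm{nl}(f_j)\ge C\rho_{n_*}(\|f_j\|)\}\subseteq\hat{\mathcal N}\subseteq\mathcal N .$$

*(b) Let $p=p_n$. If $n/\sqrt p\to\infty$, then for each fixed $\rho>0$ some selector has $\mathbb P(\hat{\mathcal N}=\mathcal N)\to1$, uniformly over models with $\mathrm{nl}(f_j)\ge\rho$ for all $j\in\mathcal N$. For the uniform design, this conclusion is false if $n/\sqrt p\not\to\infty$.*

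The last theorem removes two pieces of prior knowledge.

**Theorem 4.** *(a) The conclusion of Theorem 1 holds for a test that does not use $\delta$.*

*(b) Suppose that $|G|\le1$ and the covariates are independent. Let $x_1$ have an unknown density at least $1/L$ on $[0,1]$, and let $x_j$, $j\ge2$, have an unknown continuous distribution function $\Phi_j$. Suppose that $f_j=\tilde f_j\circ\Phi_j$ for $j\ge2$, where $(G,f_1,\tilde f_2,\dots,\tilde f_p)$ is centred and satisfies (ii)–(iv) under the uniform design. Then the conclusion of Theorem 1 holds for a randomized test that does not use the marginal distributions.*

The tuning constants depend on $\alpha$ and $L$, and we do not calibrate them for finite samples. Nonmonotone mean links and unknown dependent designs are not covered.

## 4 Examples

We evaluate (2.1) for $\alpha=2$, where $r_n=n^{-4/9}$.

### 4.1 A Strong Covariate

If $\theta$ and $\delta$ are of constant order, there are three regimes.

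| Number of covariates | Minimax separation |
|---|---|
| $p\le n^{10/9}$ | $n^{-4/9}$ |
| $n^{10/9}\le p\le n^2$ | $\sqrt p/n$ |
| $p\ge n^2$ | constant |

The univariate rate therefore survives beyond $p=n$, although the link is unknown and every covariate may be active.

### 4.2 Weak and Dominant Covariates

If $n^{-4/9}\le\theta\le n^{-2/9}$, the separation is $n^{-4/9}$ for every $p$. Such a covariate moves the index too little for the curvature of the link to matter.

If $p$ is fixed and $\theta$ is of constant order, the separation is $n^{-4/9}+\min\{1,(\delta\sqrt n)^{-1}\}$. The univariate rate holds exactly when $\delta$ is at least of order $n^{-1/18}$.

## APPENDIX

Write $\lambda_j=\|f_j\|_{C^2}$. All components are bounded by 1. So (ii) shows that $U'$ and $U_j'$ are $L$-Lipschitz and bounded by $L$, and that they are at least $1/L$ on $[-2,2]$.

By (2.2), the supremum norm and the Lipschitz constant of $v_j(e)$ are at most $C\lambda_j\|Je\|$. Its $k$th sine coefficient is therefore at most $C\lambda_j\|Je\|/k$. Thus, for every $K\ge1$,

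$$\|v_j(e)\|\le C\lambda_j\|Je\|,\qquad \|(I-P_K)v_j(e)\|\le C\lambda_j\|Je\|K^{-1/2}. \tag{A.1}$$

The constants in (A.1) depend only on $L$.

**Lemma 2.** *For deterministic $\varphi,\psi_j\in L^2[0,1]$, we have $\mathrm{Var}\,\hat m^{(b)}[\varphi]\le C\|\varphi\|^2/n$ and*

$$\mathrm{Var}\sum_j\hat m_j^{(b)}[\varphi,\psi_j]\le\frac Cn\|\varphi\|^2\Big\{\sum_j\|\psi_j\|^2+\Big(\sum_j\int\psi_j\Big)^2\Big\}.$$

*Proof.* We have $\mathbb E\{y^2\varphi(x_1)^2/q_1^2\mid x_2,\dots,x_p\}\le L^2\|\varphi\|^2$. This gives the first bound, and reduces the second to bounding $\mathbb E(\sum_j\psi_j(x_j)/\bar q_j)^2$.

The density $\bar q_j$ is an average of $q_j$ over $x_1$, so $\bar q_j\ge1/L$. Bayes' formula gives $1/\bar q_j=\int_0^1(q_1/q_j)\,dx_1$. Hence $\bar q_j$ depends on $x_j$ and at most $2L$ other coordinates.

Put $\xi_j=\psi_j(x_j)/\bar q_j-\int\psi_j$. Then $\mathbb E\xi_j^2\le L\|\psi_j\|^2$, and $\xi_j$ has mean zero given $(x_k)_{k\ne1,j}$. So $\mathbb E\xi_j\xi_k=0$ whenever $\xi_j$ does not depend on $x_k$. Each row of the covariance matrix has at most $2L+1$ nonzero entries, and hence $\mathbb E(\sum_j\xi_j)^2\le(2L+1)L\sum_j\|\psi_j\|^2$. □

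Since $\langle\psi,\hat v_j^{(b)}(e;K)\rangle=-\hat m_j^{(b)}[Je,(P_K\psi)']$ and $\int(P_K\psi)'=0$, Lemma 2 implies

$$\mathrm{Var}\sum_j\langle\psi_j,\hat v_j^{(b)}(e;K)\rangle\le\frac Cn\|Je\|^2\sum_j\|(P_K\psi_j)'\|^2. \tag{A.2}$$

Always $\|(P_K\psi)'\|\le\pi K\|\psi\|$. If $\psi\in H^1$ vanishes at both endpoints, then also $\|(P_K\psi)'\|\le\|\psi'\|$ and $\|(I-P_K)\psi\|\le\|\psi'\|/K$. Applying (A.2) to each sine coefficient gives

$$\mathbb E\|\hat v_j^{(b)}(e;K)\|^2\le C\|Je\|^2(\lambda_j^2+K^3/n),\qquad \mathbb E\|\hat w_j\|^2\le C(\lambda_j^2+1/n). \tag{A.3}$$

The next lemma bounds the signals

$$d_0^2=\sum_{l=2}^N\langle m,e_l\rangle^2,\qquad d_1^2=\sum_{l=1}^ND(e_l)^2.$$

**Lemma 3.** *If $f$ is linear, then $d_0\le C\theta^2$ and $d_1=0$. For all $f$, if $K_0$ and $M_0$ are large enough,*

$$d_0\ge c\,\mathrm{nl}(f)-C(r_n+\theta^2),\qquad d_1\ge c\,\mathrm{nl}(f)-Cr_n .$$

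*Proof.* Write $f=\ell+g$, where $\ell$ is the affine projection of $f$. Then $\|g\|=\mathrm{nl}(f)$ and $\|\ell\|_\infty\le\sqrt3\,\theta$. The projection $g_M$ of $g$ onto $\mathcal S$ lies in the span of $e_2,\dots,e_N$, and $\|g-g_M\|\le CM^{-\alpha}\le Cr_n$.

By Taylor's formula and the mean value theorem,

$$m=U(0)+U'(0)\ell+O(\theta^2)+\chi g$$

uniformly on $[0,1]$, for a function $\chi$ with values in $[1/L,L]$. If $g=0$, this gives $d_0\le C\theta^2$. In general it gives

$$d_0\|g\|\ge\langle m,g_M\rangle\ge\|g\|^2/L-C\|g\|(r_n+\theta^2).$$

We turn to $d_1$, which vanishes for linear $f$ by Lemma 1. By (2.2), $v_j(e_0)f_j'\ge(f_j')^2/L$ pointwise. Using (A.1), (iv) and $\|f_j'\|\ge\|f_j\|$, we get

$$\Omega\ge\delta^{-2}\Big(L^{-3}\sum_j\|f_j'\|^2-CK_0^{-1/2}\sum_j\lambda_j^2\Big)\ge\frac1{2L^4}$$

for large $K_0$. Since $\|w_j\|\le C\lambda_j$, the kernel $\Omega$ is also bounded by $C$ and is $C$-Lipschitz in each argument. Define

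$$\omega(x)=\int\Omega(x,t)\phi_0(t)\,dt,\qquad \mathcal Kb(x)=\omega(x)^{-1}\int\Omega(x,t)\phi_0(t)b(t)\,dt .$$

The function $\omega$ is $C$-Lipschitz, with $c\le\omega\le C$. The Markov kernel of $\mathcal K$ dominates $c\phi_0(t)$. It is also Lipschitz in $t$ and vanishes at $t=0,1$. With $\mathrm{osc}=\sup-\inf$, the domination and an integration by parts give, respectively,

$$\mathrm{osc}(\mathcal Kb)\le(1-c)\,\mathrm{osc}(b),\qquad \|\mathcal K(b')\|_\infty\le C\|b\|. \tag{A.4}$$

Let $H$ have integral zero and derivative $\omega(g'-\mathcal Kg')$. Lemma 1 says that $D(e)=\int Je\,H'=\langle e,H\rangle$. So $d_1$ is the norm of the projection of $H$ onto $\mathcal S$.

Put $\zeta=H/\omega+\int_0^xH\omega'/\omega^2$ and $b=\mathcal Kg'$. Then $\|\zeta\|\le C\|H\|$ and $g'=\zeta'+b$. Hence $b=\mathcal K\zeta'+\mathcal Kb$, and (A.4) gives $\mathrm{osc}(b)\le C\|\zeta\|$. It follows that

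$$\|g\|=\mathrm{nl}(g)\le\|\zeta\|+\mathrm{osc}(b)\le C\|H\|.$$

It remains to approximate $H$. The derivative of $H-\omega g$ is $-\omega'g-\omega\mathcal Kg'$, which has norm at most $C\|g\|$. So $H-\omega g$ is within $C\|g\|/M$ of a step function on the $M$ intervals. Replacing $\omega$ by such a step function and $g$ by $g_M$ changes $\omega g$ by at most $C\|g\|/M+Cr_n$. Therefore

$$d_1\ge\|H\|-C\|g\|/M-Cr_n,$$

which proves the claim for large $M_0$. □

**Lemma 4.** *Suppose that $\nu\le1$. The second-moment matrix $\Gamma$ of the vector $(\hat D(e_l)-D(e_l))_{l\le N}$ has Frobenius norm $\|\Gamma\|_F\le C(r_n^2+\theta^2\nu^2)$.*

*Proof.* Fix $e,\tilde e$, and abbreviate $a_j=a_j(e)$, $v_j=v_j(\tilde e)$ and $\hat v_j=\hat v_j^{(2)}(\tilde e;K)$. Then $\delta^2(\hat T-T)(e,\tilde e)=E_1+E_2+E_3+E_4$, where

$$E_1=\delta^2\hat T(e,\tilde e)-\sum_j\int\hat w_ja_j\hat v_j,\qquad E_2=\sum_j\int\hat w_ja_j(\hat v_j-P_Kv_j),$$

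$$E_3=\sum_j\int(\hat w_j-w_j)a_jP_Kv_j,\qquad E_4=-\sum_j\int w_ja_j(I-P_K)v_j .$$

Both $w_j$ and $\hat w_j$ are sine polynomials of bounded degree. They vanish at the endpoints, and their $C^1$ norms are bounded by a multiple of their $L^2$ norms.

Apply (A.2) to part 2 of the sample, conditionally on part 1, with $\psi_j=\hat w_ja_j$. Together with (A.3), this gives

$$\mathbb EE_2^2\le\frac Cn\|J\tilde e\|^2\sum_j(\lambda_j^2+1/n)\|a_j\|_{H^1}^2 .$$

The same bound holds for $\mathbb EE_3^2$, by (A.2) with $K_0$ in place of $K$ and $\psi_j=a_jP_Kv_j$. In $E_4$ we may apply $I-P_K$ to the factor $w_ja_j$ as well, so

$$|E_4|\le CK^{-3/2}\|J\tilde e\|\sum_j\lambda_j^2\|a_j\|_{H^1}.$$

Since $K^{-3/2}\le\nu$, the Cauchy–Schwarz inequality now gives

$$\mathbb E(E_2^2+E_3^2+E_4^2)\le C\|J\tilde e\|^2\sum_j\pi_j\|a_j(e)\|_{H^1}^2, \tag{A.5}$$

where $\pi_j=(\lambda_j^2+1/n)/n+\nu^2\delta^2\lambda_j^2$. Note that $\sum_j\pi_j\le2\delta^4\nu^2$.

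For $E_1$, apply Lemma 2 to part 3, conditionally on parts 1 and 2:

$$\mathbb EE_1^2\le\frac Cn\|e\|^2\,\mathbb E\Big\{\sum_j\|\hat w_j\hat v_j\|^2+\Big(\sum_j\int\hat w_j\hat v_j\Big)^2\Big\}.$$

By independence, (A.3) and $K^3\le8\nu^{-2}$, the first term in braces has expectation at most

$$C\|\tilde e\|^2\sum_j(\lambda_j^2+1/n)(\lambda_j^2+K^3/n)\le C\|\tilde e\|^2(\delta^4+\delta^2/n+K^3\delta^4\nu^2)\le C\delta^4\|\tilde e\|^2 .$$

The sum $\sum_j\int\hat w_j\hat v_j$ has mean at most $C\delta^2\|\tilde e\|$ in absolute value. Its variance is at most $C\delta^4\nu^2\|\tilde e\|^2$, by the calculations for $E_2$ and $E_3$ with $a_j=1$. Thus

$$\mathbb EE_1^2\le C\delta^4\|e\|^2\|\tilde e\|^2/n. \tag{A.6}$$

Because $\int e=0$, we can write

$$a_j(e)(z)=\big\langle e,\,U_j(f+f_j(z))-U_j(f_j(z))\big\rangle,$$

$$a_j(e)'(z)=f_j'(z)\big\langle e,\,U_j'(f+f_j(z))-U_j'(f_j(z))\big\rangle .$$

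The functions paired with $e$ have norm at most $L\theta$. Hence $\|a_j(e_0)\|_{H^1}\le C\theta$, and Bessel's inequality gives $\sum_l\|a_j(e_l)\|_{H^1}^2\le C\theta^2$. It also gives $\sum_l\|Je_l\|^2\le1$.

By (A.5) and (A.6), for $e\in\mathcal S$,

$$\mathbb E\{\hat D(e)-D(e)\}^2\le\frac Cn\|e\|^2+C\delta^{-4}\sum_j\pi_j\big\{\|a_j(e)\|_{H^1}^2+\theta^2\|Je\|^2\big\}.$$

The last term is a nonnegative quadratic form in $e$ with trace at most $C\theta^2\nu^2$. The Frobenius norm is monotone on positive semidefinite matrices, so $\|\Gamma\|_F\le C\sqrt N/n+C\theta^2\nu^2$. Finally, $\sqrt N/n\le Cr_n^2$. □

### Proof of Theorem 1

*Proof.* Let $d$ be a fixed vector, and let $\xi,\xi^*$ be independent vectors with the same second-moment matrix $\Gamma$. Then

$$\mathbb E\big\{(d+\xi)^\top(d+\xi^*)-|d|^2\big\}^2\le6|d|^2\|\Gamma\|_F+3\|\Gamma\|_F^2 .$$

For $Q_0$, Lemma 2 gives $\|\Gamma\|_F\le C\sqrt N/n$. For $Q_1$ we use Lemma 4. By Chebyshev's inequality, with probability at least $1-\gamma$,

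$$|Q_0-d_0^2|\le\tfrac12d_0^2+Cr_n^2,\qquad |Q_1-d_1^2|\le\tfrac12d_1^2+C(r_n+\theta\nu)^2,\qquad \big|\hat\theta-|\langle m,e_0\rangle|\big|\le Cr_n,$$

where the middle inequality is asserted only for $\nu\le1$. We work on this event.

If $f$ is linear, then $|\langle m,e_0\rangle|=|f'|\int\phi_0U'(f)\ge c\theta$, so $\theta\le C(\hat\theta+r_n)$. By Lemma 3, neither threshold is exceeded when $A$ is large. Fix such an $A$.

For every $f$ we have $|\langle m,e_0\rangle|\le C\theta$, so $\hat\theta\le C(\theta+r_n)$. Lemma 3 now shows that $Q_0$ exceeds its threshold if $\mathrm{nl}(f)\ge C(r_n+\theta^2)$. It also shows that $Q_1$ exceeds its threshold if $\nu\le1$ and $\mathrm{nl}(f)\ge C(r_n+\theta\nu)$. When $\nu>1$ we have $\min\{\theta,\nu\}=\theta$, so all cases are covered. □

For the lower bound, let the design be uniform, let $Z$ be standard normal, and put $\sigma=\delta/100$. Draw $\beta_2,\dots,\beta_p$ independently from $N(0,\sigma^2/(p-1))$, and set

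$$W_i=\sqrt{12}\sum_j\beta_j(x_{ij}-1/2).$$

Given the design and $\beta$, let the $y_i\in\{-1,1\}$ be independent with means $\mu_\tau(x_{i1},W_i)$, where $0\le\tau\le\tau_0$. Write $\mathbb P_\tau$ for the law of the sample with $\beta$ integrated out.

**Lemma 5.** *Let $\mu$ be smooth and put $h_\tau=\partial_\tau\mu_\tau$. Suppose that $\mu_\tau$, $h_\tau$ and their first three derivatives in $w$ are bounded by $C$, and that $1-\mu_\tau(x,w)^2\ge ce^{-2|w|}$. Suppose also that, for all $x$ and $\tau$,*

$$\mathbb E\,h_\tau(x,\sigma Z)=0,\qquad |\mathbb E\,\partial_wh_\tau(x,\sigma Z)|\le C\theta, \tag{A.7}$$

*where $\theta\le1$ and $\theta\min\{\theta,\nu\}\ge n^{-1/2}$. Then the total variation distance between $\mathbb P_0$ and $\mathbb P_\tau$ is at most $C\tau\theta/\nu$.*

*Proof.* Condition on the design. Then $W=(W_i)$ is centred Gaussian, with covariance

$$\Sigma_{ik}=\frac{12\sigma^2}{p-1}\sum_j(x_{ij}-\tfrac12)(x_{kj}-\tfrac12),\qquad \Sigma_{kk}\le3\sigma^2 .$$

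Write $\mu_k$ and $h_k$ for $\mu_\tau(x_{k1},\cdot)$ and $h_\tau(x_{k1},\cdot)$, evaluated at $W_k$ unless another argument is shown. Let $\mathcal L=\prod_i(1+y_i\mu_i)/2$, and let $\mathcal L_{-k}$ omit the $k$th factor. The probability of the responses is $\mathbb E_W\mathcal L$, and

$$\partial_\tau\mathbb E_W\mathcal L=\sum_k\frac{y_k}2\,\mathbb E_W[h_k\mathcal L_{-k}]. \tag{A.8}$$

Suppose that (A.8) is written as $\mathbb E_W[\mathcal LR]$ for some $R$. Then the derivative of the density of $\mathbb P_\tau$ has $L^1$ norm at most $(\mathbb ER^2)^{1/2}$, where the expectation is over the design, $W$ and the responses. It therefore suffices to find such an $R$ with

$$\mathbb ER^2\le C\nu^{-2}\Big(\theta^2+\frac1n+\frac1{n\nu^2}\Big), \tag{A.9}$$

because the assumption on $\theta$ makes the right side at most $C\theta^2/\nu^2$.

Put $\eta_k=y_k/(1+y_k\mu_k)$, so that $y_k\mathcal L_{-k}/2=\eta_k\mathcal L$. Given the design and $W$, the $\eta_k$ are independent and centred, with variances $(1-\mu_k^2)^{-1}\le Ce^{2|W_k|}$. By Hölder's inequality, any product of at most three of these variances has expectation at most $C$ given the design.

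*Case 1: $p\le n\delta^2$.* Take $R=\sum_k\eta_kh_k$. By (A.7) and Taylor's formula,

$$|h_k(w)|\le C\{\sigma^2+(\theta+\sigma)|w|+w^2\}.$$

Hence $\mathbb ER^2\le Cn(\theta^2\delta^2+\delta^4)$. In this case $n\delta^2\le2\nu^{-2}$, and (A.9) follows.

*Case 2: $p>n\delta^2$.* Let $W_k'$ be a copy of $W_k$ independent of $W$. Put

$$W_k^t=tW_k+\sqrt{1-t^2}\,W_k',\qquad \varphi(t)=\mathbb E[h_k(W_k^t)\mathcal L_{-k}],\qquad \nabla_k=\sum_{i\ne k}\Sigma_{ik}\frac\partial{\partial W_i},$$

with the responses held fixed. In the Gaussian vector formed by $W_k^t$ and $(W_i)_{i\ne k}$, only the covariances $t\Sigma_{ik}$ depend on $t$. Gaussian integration by parts (Price's formula) therefore gives

$$\varphi'(t)=\mathbb E[h_k'(W_k^t)\nabla_k\mathcal L_{-k}],\qquad \varphi''(t)=\mathbb E[h_k''(W_k^t)\nabla_k^2\mathcal L_{-k}].$$

Expanding $\varphi(1)$ about $t=0$, we obtain

$$\mathbb E_W[h_k\mathcal L_{-k}]=\mathbb E_W\big[b_k\mathcal L_{-k}+c_k\nabla_k\mathcal L_{-k}+V_k\nabla_k^2\mathcal L_{-k}\big],$$

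where

$$b_k=\mathbb E_Wh_k,\qquad c_k=\mathbb E_Wh_k',\qquad V_k=\int_0^1(1-t)\,\mathbb E[h_k''(W_k^t)\mid W_k]\,dt .$$

The derivative of $s\mapsto\mathbb E\,h_k(\sqrt sZ)$ is $\mathbb E\,h_k''(\sqrt sZ)/2$, and similarly for $h_k'$. So (A.7) yields

$$|b_k|\le C|\Sigma_{kk}-\sigma^2|,\qquad |c_k|\le C\theta+C|\Sigma_{kk}-\sigma^2|,\qquad |V_k|\le C .$$

Differentiating the product $\mathcal L_{-k}$ and substituting in (A.8), we see that we may take

$$R=\sum_k\eta_kb_k+\sum_{i\ne k}\eta_k\eta_i\big(c_k\Sigma_{ik}\mu_i'+V_k\Sigma_{ik}^2\mu_i''\big)+\sum_{i,l,k\text{ distinct}}\eta_k\eta_i\eta_l\,V_k\Sigma_{ik}\Sigma_{lk}\mu_i'\mu_l' .$$

Given $W$ and the design, products of the $\eta$'s over different index sets are orthogonal. Each set occurs at most six times. Hence

$$\mathbb ER^2\le C\,\mathbb E\Big\{\sum_kb_k^2+\sum_{i\ne k}c_k^2\Sigma_{ik}^2+\sum_k\Big(\sum_{i\ne k}\Sigma_{ik}^2\Big)^2\Big\}.$$

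Each entry of $\Sigma-\sigma^2I$ is $\sigma^2$ times an average of $p-1$ independent, bounded, centred variables. Its fourth moment is at most $C\delta^8/p^2$. Consequently

$$\mathbb ER^2\le C\Big(\frac{n\delta^4}p+\frac{n^2\delta^4\theta^2}p+\frac{n^3\delta^8}{p^2}\Big).$$

In this case $n^2\delta^4/p\le2\nu^{-2}$, and (A.9) follows. □

### Proof of Theorem 2

*Proof.* We treat the two terms of $\rho_n(\theta)$ separately. For (a), it suffices to obtain whichever is larger.

*The term $r_n$.* This is Ingster's argument. Take $f_2=\delta(x_2-1/2)$ and $f_j=0$ for $j>2$. Let $y\in\{-1,1\}$, with a smooth nondecreasing $u$ that is bounded by $1/2$ in absolute value and equals $t/16$ on $[-6,6]$. Under the null, $f_1=0$. Under the alternative, $f_1$ is

$$f_s(x)=\epsilon M^{-\alpha}\sum_{k=0}^{M-1}s_k\varphi(Mx-k),\qquad M=\lceil n^{2/(4\alpha+1)}\rceil .$$

Here the $s_k$ are independent random signs, and $\varphi\neq0$ is smooth, supported in $(0,1)$, and orthogonal to affine functions. For small $\epsilon$, conditions (ii)–(iv) hold and $c\epsilon r_n\le\mathrm{nl}(f_s)=\|f_s\|\le\theta$. For some $\kappa\in(0,1]$, the likelihood ratio of the mixture has second moment

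$$\mathbb E_{s,s'}\big(1+\kappa\langle f_s,f_{s'}\rangle\big)^n\le\exp(C\epsilon^4n^2M^{-4\alpha-1})\le e^{C\epsilon^4}.$$

For small $\epsilon$, the total variation distance is below $1/2$.

*The term $\theta\min\{\theta,\nu\}$.* In (a) we may assume that this term exceeds $r_n\ge n^{-1/2}$. In (b) it is always at least $n^{-1/2}$. We use the following links and scale factors:

$$\text{(a)}\quad u_\tau(t)=\tfrac14\tanh t+\tau\psi(t),\qquad \psi(t)=e^{-t^2/2}-(1+\sigma^2)^{-1/2},\qquad \kappa_\tau=1;$$

$$\text{(b)}\quad u_\tau(t)=\tanh(t/2),\qquad \kappa_\tau=1+\tau .$$

For responses $\pm1$, the link in (b) is logistic. In (a), $|\psi'|\le Cu_0'$. So $u_\tau'\ge u_0'/2$ and $|u_\tau|\le1/2$ for $\tau\le\tau_0$, where $\tau_0\le1/4$ is a small constant.

Let $\Lambda_\tau(t)=\mathbb E\,u_\tau(t+\kappa_\tau\sigma Z)$. In both cases $\Lambda_\tau(0)=0$ and $\Lambda_\tau'\ge c$ on $[-1,1]$. By the implicit function theorem, $H_\tau=\Lambda_\tau^{-1}\circ\Lambda_0$ is defined on a fixed neighbourhood of zero. Its derivatives in $(\tau,t)$ of each order are bounded uniformly in $\sigma$. Moreover $H_\tau'\ge c$, $H_\tau(0)=0$ and $H_0(t)=t$. For a small constant $\epsilon>0$, put

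$$g_\tau(x)=H_\tau\big(\epsilon\theta(x-1/2)\big),\qquad \mu_\tau(x,w)=u_\tau\big(g_\tau(x)+\kappa_\tau w\big).$$

We check the hypotheses of Lemma 5. The bounds on $\mu$, $h$ and their derivatives follow from the formulas; in (b) we use the exponential decay of the derivatives of $\tanh$. The mean $\mathbb E\,\mu_\tau(x,\sigma Z)=\Lambda_0(\epsilon\theta(x-1/2))$ does not depend on $\tau$, which gives the first part of (A.7). The second part is immediate in (b), where $\theta=1$. In (a), put $\Psi(t)=\mathbb E\,\psi(t+\sigma Z)$. Then

$$\mathbb E\,\partial_wh_\tau(x,\sigma Z)=\Psi'(g_\tau)+\Lambda_\tau''(g_\tau)\,\partial_\tau g_\tau=O(\theta),$$

because $\Psi'(0)=0$ and $|g_\tau|+|\partial_\tau g_\tau|\le C\theta$.

The function $g_0$ is linear. We claim that $\mathrm{nl}(g_\tau)\ge c\tau\theta^2$. In (a), differentiating $\Lambda_\tau\circ H_\tau=\Lambda_0$ twice gives

$$H_\tau''(0)=-\frac{\tau\Psi''(0)}{\Lambda_0'(0)}=\frac{\tau(1+\sigma^2)^{-3/2}}{\Lambda_0'(0)} .$$

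Also $|H_\tau'''|\le C\tau$, since $H_0'''=0$. Thus $g_\tau''\ge c\tau\theta^2$ on $[0,1]$ when $\epsilon$ is small. Pairing $g_\tau$ with the second derivative of $x^2(1-x)^2$ proves the claim.

In (b), $\sigma$ is fixed and $\partial_\tau H_\tau|_{\tau=0}=-\sigma^2(\log\Lambda_0')'$. If this function were affine on an interval, analyticity would make $\log\Lambda_0'$ a polynomial of degree at most two on $\mathbb R$. That is impossible, since $\Lambda_0'$ is integrable and at least $ce^{-|t|}$. So $\mathrm{nl}(g_\tau)\ge c\tau-C\tau^2$, and the claim holds for small $\tau_0$.

We now place these models in the class. Set $f_1=g_\tau-\int g_\tau$ and absorb the constant into the link. In (b) this constant is zero by symmetry. For small $\epsilon$, both $\|f_1\|_{C^\alpha}$ and $\|f_1\|_{C^2}$ are at most $\theta/2$. On the event

$$\mathcal E=\{\delta^2/L\le|\beta|^2\le\delta^2/96\},$$

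the linear components $f_j=\kappa_\tau\sqrt{12}\beta_j(x_j-1/2)$ satisfy (iv), with $\sum_j\lambda_j^2\le\delta^2/2$. Also $\mathbb EF^2\le1$, so (ii) holds for large $L$. Markov's inequality and the bound $\mathbb P(\chi_d^2\le td)\le(et)^{d/2}$ show that $\mathbb P(\mathcal E)\ge0.98$ for large $L$.

Take $\tau=c\min\{1,\nu/\theta\}$, with $c$ so small that Lemma 5 bounds the total variation distance by $1/4$. Then $\mathrm{nl}(f_1)\ge c\theta\min\{\theta,\nu\}$ under the alternative. The maximal errors of any test sum to at least $1-1/4-0.04>1/2$. □

### Proof of Theorem 3

*Proof.* (a) Divide the sample into $B$ blocks of size $n_*$. For each covariate, apply Theorem 1 with $\gamma=1/4$ to every block and take a majority vote. By Hoeffding's inequality, a covariate covered by Theorem 1 is misclassified with probability at most $e^{-B/8}\le1/(np)$. A union bound finishes the proof.

(b) Suppose that $n/\sqrt p\to\infty$, so that $n_*\to\infty$. We first screen the covariates. Extend the sum in $Q_0$ to include $l=1$, and let $d_*^2=\sum_{l=1}^N\langle m,e_l\rangle^2$ be its mean. Since $m=U(0)+\chi f$ with $1/L\le\chi\le L$, the argument for $d_0$ in Lemma 3 gives, on a block,

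$$\|f\|/L-Cr_{n_*}\le d_*\le L\|f\|.$$

Keep a covariate if its statistic exceeds $\rho^2/(4L^2)$ on a majority of the blocks. Use the deviation bound in the proof of Theorem 1 and the voting argument in (a). With probability tending to one, every covariate with $\|f_j\|\ge\rho$ is kept, and every kept covariate has $\|f_j\|\ge c\rho$.

The covariates with $\|f_j\|\ge c\rho$ form a deterministic set of size at most $C/\rho^2$. Test each kept covariate on the full sample by Theorem 1. Let $\gamma\to0$ so slowly that $C\rho_n(1)\to0$. A union bound over that set proves consistency.

Conversely, suppose that $n/\sqrt p$ is bounded along a subsequence. Then $\min\{1,\nu\}$ is bounded below along it. Use the second construction in the proof of Theorem 2, with $\delta=\theta=1$. On $\mathcal E$ these models are balanced for $L\ge L_0(\alpha)$, because $\|f_1\|$ is bounded below and the squared $C^2$ norms of all components sum to at most $3/4$. Hence identification fails for some fixed $\rho>0$. □

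### Proof of Theorem 4

*Proof.* (a) On half of the sample, compute two independent copies $\hat w_j,\hat w_j^*$ of the weights, and put $\hat S=\sum_j\langle\hat w_j,\hat w_j^*\rangle$. Its mean $S=\sum_j\|w_j\|^2$ lies in $[c\delta^2,C\delta^2]$. The upper bound is (A.1), and the lower bound follows from $c\le\Omega\le C\sqrt S/\delta$. By (A.2) and (A.3), $\mathrm{Var}\,\hat S\le C(\delta^2/n+p/n^2)$. So for some constant $C_1$, with probability at least $1-\gamma/2$,

$$|\hat S-S|\le S/2+C_1\sqrt p/n .$$

Work on this event. If $\hat S\le2C_1\sqrt p/n$, then $\nu\ge c$, and so $\theta^2\le C\theta\min\{\theta,\nu\}$. In this case use only $Q_0$, which does not involve $\delta$.

Otherwise $\hat S/3\le S\le3\hat S$. For a suitable constant, $\hat\delta^2=\min\{1,C\hat S\}$ then lies between $\delta^2$ and a constant multiple of $\delta^2$. Condition (iv) holds with $\hat\delta$ and a larger constant $L$, and we use the test of Theorem 1 with these values. In both cases the test is run on the other half of the sample, with error level $\gamma/2$.

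(b) We may assume that $n$ is large, since for bounded $n$ the power statement is vacuous when $C$ is large. Let $n'=\lfloor n/(4L)\rfloor$, and divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. Draw independent uniform points $\tilde x_{11},\dots,\tilde x_{n'1}$. Match each to the first unused observation whose first covariate lies in the same bin.

For the analysis, extend the sample to an infinite sequence, so that matching always succeeds. By Chernoff's inequality, only the first $n$ observations are used, with probability tending to one uniformly over the class. Relabel the matched observations $1,\dots,n'$.

For each $j\ge2$, draw $n'$ new uniform variables and arrange them in the same order as $x_{1j},\dots,x_{n'j}$. Call them $\tilde x_{1j},\dots,\tilde x_{n'j}$. The vectors $\tilde{\mathbf x}_i$ are independent and uniform on $[0,1]^p$.

Given the ranks, $\tilde x_{ij}$ and $\Phi_j(x_{ij})$ are independent uniform order statistics of the same rank. Their mean squared difference is at most $1/n'$. The differences $\tilde f_j(\tilde x_{ij})-f_j(x_{ij})$ are centred and independent across $j$. Also $|\tilde x_{i1}-x_{i1}|\le n^{-1/2}$. Hence the index $\tilde F=f_1+\sum_j\tilde f_j$ satisfies

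$$\mathbb E\{\tilde F(\tilde{\mathbf x}_i)-F(\mathbf x_i)\}^2\le C/n .$$

Replace $y_i$ by a random sign $\tilde y_i$ with conditional mean $y_i/2$, and let $\mathbb Q$ be the law of $(\tilde y_i,\tilde{\mathbf x}_i)_{i\le n'}$. Let $\mathbb P$ be the binary model with uniform design, index $\tilde F$ and mean link $u/2$. It satisfies (i)–(iv) with $2L$ in place of $L$.

All conditional means lie in $[-1/2,1/2]$, and $u$ is Lipschitz. The last display and convexity therefore give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C$. By data processing, every event $E$ satisfies

$$\mathbb Q(E)\le\frac{C+\log2}{\log(1/\mathbb P(E))}.$$

Apply Theorem 1 under $\mathbb P$ with a sufficiently small constant error level. Its errors under $\mathbb Q$ are then at most $\gamma/2$. For large $n$, matching fails with probability at most $\gamma/2$, which completes the proof. □

## References

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. Roy. Statist. Soc. B*, *80*, 551–577.

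Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica*, *73*, 1673–1692.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, *71*, 431–444.

Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica*, *69*, 499–513.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*, *35*, 2589–2619.

Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. *Statist. Sinica*, *22*, 1403–1426.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.*, *2*.

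Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.*, *4*, 1476–1526.

Kim, W., Linton, O. B. and Hengartner, N. W. (1999). A computationally efficient oracle estimator for additive nonparametric regression with bootstrap confidence intervals. *J. Comput. Graph. Statist.*, *8*, 278–297.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.*, *31*.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Leontief, W. (1947). A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. *Bull. Amer. Math. Soc.*, *53*, 343–350.

Lian, H., Du, P., Li, Y. and Liang, H. (2014). Partially linear structure identification in generalized additive models with NP-dimensionality. *Comput. Statist. Data Anal.*, *80*, 197–208.

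Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika*, *82*, 93–100.

Lv, S. Linearity identification for general partial linear single-index models. Manuscript.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory*, *4*, 69–72.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, *24*, 3683–3710.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.*, *106*, 1099–1112.
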